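\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1.2in]{geometry}

\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cT{\mathcal{T}}
\def\bbE{\mathbb{E}}
\def\gap{\mathrm{Gap}}
\def\Var{\mathrm{Var}}
\def\Reg{\mathrm{Reg}}
\def\hs{h_\star}
\def\pmax{\pi_{\max}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\title{Near-Optimal Informed Importance Tempering\\ for Every Target}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Informed importance tempering (IIT) is a rejection-free sampler on discrete
spaces whose efficiency depends heavily on a balancing function chosen by the
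user. We ask how much efficiency must be lost because the best balancing
function for the target is unknown. Let $U$ bound the posterior ratio of
neighboring states. We show that the square root is the unique minimax choice
among fixed balancing functions, and that its worst-case loss in spectral gap
is exactly $\sqrt U$. We then give an explicit target-dependent balancing
function that dominates all non-decreasing ones in the Peskun order, on every
target, up to the factor $1+\frac14\log U$. No rule based on the distribution
of posterior ratios can improve this factor. Finally, the function can be
learned during sampling. From a warm start, and with no mixing assumption, a
self-tuning sampler matches the variance of the best locally balanced jump
process up to a polylogarithmic factor, at every sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}

Informed Markov chain Monte Carlo (MCMC) methods evaluate the posterior $\pi$
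on the whole neighborhood of the current state $x$ and give each neighbor $y$
the weight $h(\pi(y)/\pi(x))$ \citep{zanella2020}. In informed importance
tempering (IIT), which \citet{zhou2022} developed from the tempered Gibbs
sampler of \citet{zanella2019}, the selected move is always made and the
samples are reweighted afterwards. \citet{zhou2022} found that the ranking of
weighting schemes is unstable. Of the three balancing functions they analyzed,
$h(u)=1+u$ has the best spectral gap bound when $\pi$ concentrates on one
state, and the worst when it concentrates on two. They recommended
$h(u)=\sqrt u$ as a robust compromise, and noted that bounding the weights
might be another route to robustness.

In this article, we ask how robust a weighting scheme can possibly be. On a
given target, we define the regret of $h$ as the factor by which its spectral
gap falls short of that of the best non-decreasing balancing function. There
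is no assumption on the shape of $\pi$. The answer is expressed through $U$,
the largest posterior ratio of two neighbors.

If $h$ is fixed in advance, the recommendation of \citet{zhou2022} is exactly
right: up to scale, only the square root is minimax for all $U$. However, its
worst-case regret is $\sqrt U$, and in model selection $U$ is typically
exponential in the sample size. Our main finding is that nearly all of this
loss can be avoided. Let $F(t)$ be the posterior mean of the total proposal
weight when the weights are clipped at level $t$. The balancing function
\[
\hs(u)=\frac{u}{F(u)},\qquad u\ge1,
\]
has regret at most $1+\frac14\log U$ on every target. On regular neighborhood
graphs its regret is also at most $1+\log(2/a)$, where $a$ is the acceptance
rate of random walk Metropolis--Hastings (RWMH). We show that the factor
$1+\frac14\log U$ is optimal.

Since $F$ is itself a posterior expectation, this construction may look
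circular. Our last result shows that it is not. We give a sampler that learns
$F$ from its own interrupted runs, and prove a finite-sample error bound that
does not require any of those runs to have mixed.

Section~\ref{sec:setup} fixes the notation and defines regret.
Section~\ref{sec:main} contains the results for fixed, target-dependent and
learned balancing functions. Section~\ref{sec:disc} discusses earlier work and
implementation. The proofs are collected in the supplement.

\section{Informed Importance Tempering}\label{sec:setup}

\subsection{Notation, Problem Setup and Preliminaries}

A \emph{target} is a triple $(\cX,\cN,\pi)$. Here $\cX$ is a finite set with at
least two states, $\pi>0$ is a probability distribution on $\cX$, and $\cN$ is
the neighborhood mapping of a connected undirected graph without loops. For an
edge $e=\{x,y\}$, put
\[
m_e=\pi(x)\wedge\pi(y),\qquad
u_e=u_{xy}=\frac{\pi(x)\vee\pi(y)}{\pi(x)\wedge\pi(y)} .
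\]
Let $D=\max_x|\cN(x)|$ and $\pmax=\max_x\pi(x)$. For $U>1$, let $\cT(U)$ be the
class of targets with $\max_eu_e\le U$. Every target belongs to some $\cT(U)$.
Logarithms are natural.

A function $h\colon(0,\infty)\to(0,\infty)$ is a \emph{balancing function} if
$h(u)=u\,h(1/u)$ for all $u$. It is determined by its values on $[1,\infty)$,
and we will only specify it there. Let $\cH$ be the class of non-decreasing
balancing functions, which is the class covered by the theorems of
\citet{zhou2022}. Since $h(1/u)=h(u)/u$, a balancing function lies in $\cH$ if
and only if
\begin{equation}\label{eq:qc}
h(u)\text{ is non-decreasing and }h(u)/u\text{ is non-increasing on }[1,\infty).
\end{equation}
The class contains $1\wedge u$, $1+u$ and $\sqrt u$. It also contains the
\emph{clipped} functions
\[
g_t(u)=u\wedge t\qquad(u\ge1),
\]
indexed by $t\ge1$. These are the bounded weights suggested in
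\citet[Section 3.3]{zhou2022}.

For a balancing function $h$, let
$Z_h(x)=\sum_{y\in\cN(x)}h(\pi(y)/\pi(x))$. IIT moves from $x$ to
$y\in\cN(x)$ with probability $K_h(x,y)=h(\pi(y)/\pi(x))/Z_h(x)$. It estimates
$\bbE_\pi[f]$ by the self-normalized average of $f$ along the path, with weights
$1/Z_h$.

\subsection{Measuring Regret}

Let $L_h$ be the transition rate matrix whose rate from $x$ to $y\in\cN(x)$ is
$h(\pi(y)/\pi(x))$. It is reversible with respect to $\pi$, with Dirichlet form
\[
\cE_h(\psi)=\sum_{e}m_e\,h(u_e)\,(\nabla_e\psi)^2,
\]
where $\nabla_e\psi$ is the difference of $\psi$ across the edge $e$. As in
\citet{zhou2022}, the convergence rate of IIT is measured by the spectral gap
of
\begin{equation}\label{eq:Q}
Q_h=L_h/\bbE_\pi[Z_h].
\end{equation}
In stationarity, $Q_h$ makes one jump per unit time on average, so different
choices of $h$ are compared at equal numbers of iterations. This normalization
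creates the trade-off that we study: raising the rates on some edges lowers
them on all the others.

\begin{definition}
The \emph{regret} of a balancing function $h$ on a given target is
\[
\Reg(h)=\sup_{g\in\cH}\frac{\gap(Q_g)}{\gap(Q_h)} .
\]
\end{definition}

For $\bbE_\pi[f]=0$, the asymptotic variance of the time average of $f$ under
$Q_h$ is
\[
v_h(f)=2\langle f,(-Q_h)^{-1}f\rangle_\pi\le 2\,\Var_\pi(f)/\gap(Q_h).
\]
We will use the standard variational formulas
\begin{equation}\label{eq:var}
\gap(L_h)=\min_\psi\frac{\cE_h(\psi)}{\Var_\pi(\psi)},\qquad
\langle f,(-L_h)^{-1}f\rangle_\pi
=\max_\psi\frac{\langle f,\psi\rangle_\pi^2}{\cE_h(\psi)},
\end{equation}
where $\psi$ ranges over non-constant functions.

It is known that $\gap(Q_h)$ bounds the variance of the IIT estimator from
above \citep{zanella2019,zhou2022}. The next lemma adds a converse. Let $V_h$
be the largest asymptotic variance of the IIT estimator over all $f$ with
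$\Var_\pi(f)=1$.

\begin{lemma}\label{lm:var}
For every target and every balancing function $h$,
\[
\frac{1-2\pmax}{1-\pmax}\le V_h\,\gap(Q_h)\le2 .
\]
\end{lemma}

Hence, if $\pmax\le1/3$, then $\Reg(h)$ agrees with $V_h/\inf_{g\in\cH}V_g$ up
to a factor of $4$.

\section{Regret Bounds}\label{sec:main}

\subsection{Results for Fixed Balancing Functions}

We first compute the worst-case regret of a function that is chosen without
looking at the target.

\begin{theorem}\label{th:fixed}
For every $h\in\cH$ and $U>1$,
\[
\sup_{\cT(U)}\Reg(h)=\max\left\{\frac{h(U)}{h(1)},\ \frac{U\,h(1)}{h(U)}\right\}.
\]
For a balancing function outside $\cH$, the right-hand side is still a lower
bound. Consequently, the minimax regret over $\cT(U)$ is $\sqrt U$, and the
multiples of $\sqrt u$ are the only balancing functions that attain it for all
$U$.
\end{theorem}

For comparison, $1\wedge u$ and $1+u$ have worst-case regret of order $U$. All
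three functions can lose a polynomial factor on a very simple posterior.

\begin{example}\label{ex:vs}
Let $\cX=\{0,1\}^{p+3}$ with $p\ge2$ and single-flip neighborhoods, and let
\[
\pi(x)\propto p^{-\mathbf 1\{x_1=x_2\}}\prod_{i=4}^{p+3}p^{-2x_i}.
\]
This mimics variable selection with two collinear predictors, one borderline
predictor and $p$ noise predictors. Under $L_h$, the blocks
$(x_1,x_2),x_3,\dots,x_{p+3}$ evolve independently. Their spectral gaps are
$2h(p)/p$ for the pair, $2h(1)$ for $x_3$, and $(1+p^{-2})h(p^2)$ for each noise
coordinate. For $h\in\cH$ the first is the smallest, so
\[
\gap(Q_h)=\frac{2h(p)/p}{h(1)+4h(p)/(p+1)+2p\,h(p^2)/(p^2+1)} .
\]
As $p\to\infty$, this has order $p^{-1}$ for $1\wedge u$ and for $1+u$, and
order $p^{-1/2}$ for $\sqrt u$. For $h=g_p$ it tends to $2/7$.
\end{example}

\subsection{Results for Target-Dependent Balancing Functions}

The best $h$ depends on where the bottlenecks of the target lie, which is hard
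to find out. We will use only the following one-dimensional summary.

\begin{definition}\label{def:profile}
Let $\xi$ be a non-zero finite measure on $\cX$. Its \emph{ratio profile} is the
measure on $[1,\infty)$ given by
\[
\mu_\xi=\sum_{x\in\cX}\xi(x)\sum_{y\in\cN(x)}
\Big(1\wedge\frac{\pi(y)}{\pi(x)}\Big)\,\delta_{u_{xy}} .
\]
For $t,u\ge1$, define
\[
F_\xi(t)=\int(u\wedge t)\,\mu_\xi(du),\qquad h_\xi(u)=\frac{u}{F_\xi(u)} .
\]
We write $F=F_\pi$, and call $\hs=h_\pi$ the \emph{envelope} of the target.
\end{definition}

Every balancing function satisfies
$h(\pi(y)/\pi(x))=(1\wedge\pi(y)/\pi(x))\,h(u_{xy})$. Therefore
\begin{equation}\label{eq:profile}
\xi(Z_h):=\sum_x\xi(x)Z_h(x)=\int h\,d\mu_\xi ,
\end{equation}
and in particular $F(t)=\bbE_\pi[Z_{g_t}]$. The next lemma explains the name
``envelope''.

\begin{lemma}\label{lm:env}
For every non-zero finite measure $\xi$, we have $h_\xi\in\cH$ and
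\[
h_\xi(u)=\max_{h\in\cH}\frac{h(u)}{\xi(Z_h)}\qquad\text{for all }u>0 .
\]
\end{lemma}

Thus $L_{\hs}$ gives each edge the highest rate that it receives from any
$Q_h$ with $h\in\cH$. The price is that $L_{\hs}$ makes more than one jump per
unit time. Our main theorem shows that this price is always small.

\begin{theorem}\label{th:env}
Consider any target in $\cT(U)$, and let $\Lambda=\bbE_\pi[Z_{\hs}]$.
\begin{itemize}
\item[(i)] $Q_{\hs}(x,y)\ge Q_h(x,y)/\Lambda$ for all $h\in\cH$ and $x\ne y$.
Hence $\Reg(\hs)\le\Lambda$, and
$v_{\hs}(f)\le\Lambda\inf_{h\in\cH}v_h(f)$ for every $f$ with $\bbE_\pi[f]=0$.
\item[(ii)] Let $\theta(t)=tF'(t)/F(t)$ and $a=F(1)/\sum_x\pi(x)|\cN(x)|$. Then
\begin{equation}\label{eq:Lambda}
\Lambda=1+\int_1^U\theta(t)\{1-\theta(t)\}\frac{dt}{t}
\le1+\min\Big\{\frac14\log U,\ \log\Big(\frac2a-1\Big)\Big\}.
\end{equation}
\item[(iii)] Let $Q$ be any rate matrix with $\sum_x\pi(x)|Q(x,x)|=1$. If
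$Q(x,y)\ge Q_h(x,y)/C$ for all $h\in\cH$ and $x\neq y$, then $C\ge\Lambda$, with
equality only if $Q=Q_{\hs}$.
\end{itemize}
\end{theorem}

\begin{remark}
If all neighborhoods have the same size, $a$ is the stationary acceptance rate
of RWMH. For instance, $a\ge0.01$ gives $\Lambda<6.3$, whatever the dimension,
the value of $U$ and the number of modes. Note also that the competitor in
part (i) may be tuned separately for each $f$, whereas $\hs$ does not depend on
$f$.
\end{remark}

When $\pi$ concentrates on one state, both $U$ and $1/a$ can be enormous. The
regret is then logarithmic in the neighborhood size instead.

\begin{corollary}\label{cor}
For any two neighbors $x$ and $y$,
\[
\Lambda\le1+\log\frac{D^2(1-\pmax)}{\pi(x)\pi(y)} .
\]
If there is a state $x^*$ such that every $x\ne x^*$ has a neighbor of
probability at least $2D\pi(x)$, then $\Lambda\le1+\log(4D^3)$.
\end{corollary}

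In the notation of \citet{zhou2022}, where $D\le p^\alpha$, this gives
$\Lambda=O(\log p)$ as $p\to\infty$ in both of their main settings: unimodal
targets (their Theorem 1), and targets concentrating on a connected set of
bounded size (their Theorem 2).

\setcounter{example}{0}
\begin{example}[continued]
We have $F(1)\to1$, $F(p)\to7$ and $F(p^2)\sim2p$. It follows that
$\Lambda\to18/7$ and $\gap(Q_{\hs})\to1/9$, so the envelope has a
dimension-free spectral gap.
\end{example}

The envelope is built from the clipped functions, but it can be far better
than all of them.

\begin{example}\label{ex:spiral}
Let $\cX$ be a path with $4k$ edges and un-normalized probabilities
\[
2^k,\ 2^{-k},\ 2^{k-1},\ 2^{-(k-1)},\ \dots,\ 2,\ 2^{-1},\ 1,\
2^{-1},\ 2,\ \dots,\ 2^{-k},\ 2^k,
\]
so that $U=4^k$. Call $\pi(x)Q_h(x,y)$ the flow on the edge $\{x,y\}$. For
$h=\sqrt u$, every flow has order $1/k$. Since
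$\Var_\pi(\psi)\le4k\sum_e(\nabla_e\psi)^2$, the spectral gap is
$\Omega(k^{-2})$. By Theorem~\ref{th:env}, $\gap(Q_{\hs})=\Omega(\log^{-3}U)$.

Now take $h=g_t$, where we may assume $t\le U$. Up to a common factor, the edge
joining $2^j$ to $2^{-j}$ has flow $2^j\wedge t2^{-j}$, which is at least
$\sqrt t/2$ for some $j$. On the same scale, the first edge has flow $t2^{-k}$
and a central edge has flow at most $1$. Each of these two edges separates the
endpoints of the path, which both have probability at least $1/4$. Hence,
uniformly in $t$,
\[
\gap(Q_{g_t})=O\big(\sqrt t\,2^{-k}\wedge t^{-1/2}\big)=O(U^{-1/4}).
\]
\end{example}

Theorem~\ref{th:env}(iii) shows that the envelope is optimal for the Peskun
order. A rule that aims only at the spectral gap might hope to do better. Call
a possibly randomized choice of balancing function a \emph{profile rule} if its
distribution depends on the target only through $\mu_\pi$. The envelope is a
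profile rule.

\begin{theorem}\label{th:lower}
For every $U>1$,
\[
\min_{\text{profile rules }h}\ \sup_{\cT(U)}\ \bbE[\Reg(h)]=1+\frac14\log U .
\]
\end{theorem}

\begin{remark}\label{rmk:pilot}
The proof uses finitely many targets that are double covers of one weighted
graph. Along an IIT run, the posterior values of the visited states and their
neighbors have the same law for all of these targets. The lower bound
therefore also covers tuning by pilot runs of any length, provided that the
tuning uses only those values (through log-posterior traces, importance
weights or acceptance rates, for example).
\end{remark}

\begin{remark}
The integrand in~\eqref{eq:Lambda} is largest when $\theta\equiv1/2$, that is,
when $\hs(u)\propto\sqrt u$. So the square root plays a second role: it is the
envelope of the least favorable profile.
\end{remark}

\subsection{Results for Learned Balancing Functions}

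If $\xi$ is supported on states that the sampler has visited, $h_\xi$ can be
computed from ratios that have already been evaluated. If moreover
$c_1\le F_\xi/F\le c_2$, then $Q_{h_\xi}\ge(c_1/c_2)\,Q_{\hs}$ off the diagonal.
By the ergodic theorem, a long enough pilot run therefore recovers the factor
$\Lambda$. But a pilot run with a poor $h$ may cost far more than the whole
estimation problem costs with a good one.

The following algorithm avoids this difficulty by never trying to estimate $F$
accurately. An underestimate of $F$ makes the rates too high, which causes no
harm unless the chain actually spends many iterations as a result. When that
happens, we stop the run and use it to raise the estimate. The algorithm
simulates $L_h$, which amounts to running IIT with each weight $1/Z_h$ replaced
by an exponential variable with the same mean.

\begin{alg}[Self-tuning IIT]\label{alg}
The inputs are an initial distribution $\pi_0$ and a budget $B>0$. Draw
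$x_0\sim\pi_0$ and set $\xi_0=\delta_{x_0}$. For rounds $k=1,2,\dots$, let
$h_k=h_{\xi_{k-1}}$ and $T_k=B(e^{\sqrt k}-e^{\sqrt{k-1}})$.
\begin{itemize}
\item[(i)] Start from a fresh draw $X_0\sim\pi_0$, and simulate the chain
$L_{h_k}$ until time
\[
\tau_k=T_k\wedge\inf\Big\{s\colon\int_0^sZ_{h_k}(X_r)\,dr\ge B\Big\}.
\]
\item[(ii)] If $\tau_k=T_k$, the round is \emph{completed}. Set
$\xi_k=\xi_{k-1}$ and record $T_k^{-1}\int_0^{T_k}f(X_s)\,ds$.
\item[(iii)] Otherwise the round is \emph{interrupted}. Set
$\xi_k=\xi_{k-1}+B^{-1}\int_0^{\tau_k}\delta_{X_s}\,ds$.
\end{itemize}
Stop as soon as the completed rounds outnumber the interrupted ones. Return the
mean $\hat f$ of the recorded values.
\end{alg}

\begin{theorem}\label{th:learn}
Consider any target in $\cT(U)$, and let $\ell=2+\log(DU)$. Suppose that
$\pi_0\le\beta\pi$. Then Algorithm~\ref{alg} stops within $5\ell^2$ rounds, and
its expected number of jumps is at most $n=5\ell^2B$. For every $f$ with
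$\bbE_\pi[f]=0$,
\[
\bbE[\hat f^{\,2}]\le\frac{90\,\beta^2\ell^3}{n}\ \inf_{h\in\cH}v_h(f).
\]
\end{theorem}

\begin{remark}
The condition $\bbE_\pi[f]=0$ is only a normalization, since adding a constant
to $f$ adds it to $\hat f$. A user who knew the best $h$ for $f$ and ran $Q_h$ in
stationarity for time $n$ would make $n$ jumps on average, with mean squared
error asymptotic to $v_h(f)/n$. Theorem~\ref{th:learn} matches this benchmark up
to the factor $90\beta^2\ell^3$ for every $B>0$. The algorithm does not need to
know $U$, $D$, $\beta$ or any spectral gap, and its trajectory does not depend
on $f$. For a concentrated posterior, one can take $\pi_0$ to be the point mass
at a good model $x$, with $\beta=1/\pi(x)$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Other Related Works}

The optimality results for balancing functions that we know of concern special
families of targets. For informed Metropolis--Hastings algorithms,
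\citet{zanella2020} showed that $u/(1+u)$ is optimal for independent binary
coordinates, and \citet{vogrinc2023} optimized $h$ in a high-dimensional
scaling limit on continuous spaces. \citet{chang2024} obtained dimension-free
relaxation times with thresholded weights under unimodal and related
conditions. For general targets, \citet{power2019} and \citet{li2023} both
describe the choice of $h$ as unresolved; the latter also experiment with the
clipped family. \citet{livingstone2025} compare the spectral gaps of locally
balanced processes under the normalization $h(1)=1$, which does not charge for
the number of jumps. The upper bound in Theorem~\ref{th:fixed} is a routine
comparison of this kind, in the tradition of \citet{peskun1973}.

Adaptive choices of $h$ have been proposed before. \citet{sansone2022} learns a
parametrized balancing function from a mutual information criterion.
\citet{valencia2026} adapt the bounding constant of a given function and prove
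ergodicity. To our knowledge, no earlier method has been shown to compete with
the best balancing function on arbitrary targets.

Several ideas are borrowed from other fields. Renormalizing the pointwise
supremum of a family of densities is the normalized maximum likelihood
construction of \citet{shtarkov1987}. It also underlies sensitivity sampling
\citep{langberg2010}, in whose language $\Lambda$ is the total sensitivity of
$\cH$. The closest Monte Carlo precedent is the $1/k$ ensemble of
\citet{hesselbo1995}, a parameter-free weighting of states rather than moves.
Condition~\eqref{eq:qc} is quasi-concavity, and the extremal role of
$u\wedge t$ is classical in interpolation theory \citep{bergh1976}. Our lower
bounds use two-fold lifts of graphs \citep{bilu2006}. The proof of
Theorem~\ref{th:learn} combines Thomson's principle \citep{levin2017} with a
logarithmic potential of the type used in online learning \citep{cesa2006}.

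\subsection{Using the Envelope in Practice}

Computing $h_\xi$ takes no additional posterior evaluations. The profile
$\mu_\xi$ is a weighted list of observed ratios. Once the list is sorted and its
partial sums are stored, each value of $F_\xi$ needs one binary search. We have
measured cost in iterations and ignored this bookkeeping, which is reasonable
when evaluating $\pi$ is the dominant expense. The constants in
Theorem~\ref{th:learn} are not optimized, and we have not run simulations. When
a pilot run is affordable, plugging its weighted empirical measure into
$h_\xi$ is the simpler option.

\subsection{Concluding Remarks}

The price of not knowing the best balancing function is $\sqrt U$ for a fixed
choice, and $1+\frac14\log U$ once the ratio profile is known. These guarantees
are relative: if every $h\in\cH$ mixes slowly, so does the envelope. We leave
two questions open. The first is whether the factor $\beta^2\ell^3$ in
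Theorem~\ref{th:learn} can be reduced, or the warm start removed. The second is
whether a similar rule can also compete with the non-balancing weights $u^c$,
$c<1/2$, which performed well on multimodal targets in the experiments of
\citet{zhou2022}.

\clearpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

Section~\ref{supp:cover} constructs the targets used in both lower bounds.
Section~\ref{supp:proofs} proves the results of the main text.

\section{Targets with a Hidden Bottleneck}\label{supp:cover}

Fix ratios $1\le u_1<\dots<u_J\le U$ and weights $w_1,\dots,w_J>0$. For a large
integer $N$, let $A$ be the disjoint union of sets $A_0,A_1,\dots,A_J$ with
$|A_0|=N$ and $|A_i|=\lceil Nw_iu_i\rceil$. Define $q=1$ on $A_0$ and $q=1/u_i$
on $A_i$, and let $W=\sum_{z\in A}q(z)$. Let $G$ be the complete bipartite graph
between $A_0$ and $A\setminus A_0$. For each $j$, fix an edge $e_j$ of $G$ that
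joins $A_0$ to $A_j$.

Set $\cX=A\times\{-1,1\}$ and $\pi(z,s)=q(z)/(2W)$. In \emph{target $j$}, each
edge $\{z,z'\}\ne e_j$ of $G$ joins $(z,s)$ to $(z',s)$, while the edge
$e_j=\{z,z'\}$ joins $(z,s)$ to $(z',-s)$, for $s=\pm1$. For large $N$, all $J$
targets are connected and belong to $\cT(U)$. They share the profile
\begin{equation}\label{eq:cover.profile}
\mu_\pi=\frac{2N^2}{W}\sum_{i=1}^J\frac{|A_i|}{Nu_i}\,\delta_{u_i},
\qquad\text{where }\frac{|A_i|}{Nu_i}\to w_i\text{ as }N\to\infty .
\end{equation}
Hence they also share $\hs$, $\Lambda$ and $\bbE_\pi[Z_h]$ for every $h$. Write
$\Reg_j$ for the regret on target $j$.

\begin{lemma}\label{lm:cover}
Fix $\varepsilon\in(0,1)$. If $N$ is large enough, then for every $j$ and every
balancing function $h$,
\[
\Reg_j(h)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot
\frac{\hs(u_j)\,\bbE_\pi[Z_h]}{h(u_j)} .
\]
\end{lemma}

\begin{proof}
The test function $\psi(z,s)=s$ in~\eqref{eq:var} gives
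\begin{equation}\label{eq:cover.up}
\gap(Q_h)\le\frac{4\,h(u_j)}{u_jW\,\bbE_\pi[Z_h]} .
\end{equation}
Let $g=g_{u_j}$. We claim that for large $N$,
\begin{equation}\label{eq:cover.low}
\gap(L_g)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac4W .
\end{equation}
Since $\bbE_\pi[Z_g]=F(u_j)=u_j/\hs(u_j)$, the lemma follows
from~\eqref{eq:cover.up} and~\eqref{eq:cover.low}.

The matrix $L_g$ commutes with the map $(z,s)\mapsto(z,-s)$. So it suffices to
bound the Rayleigh quotient for even functions $\psi(z,s)=\varphi(z)$ and for
odd functions $\psi(z,s)=s\varphi(z)$. For an edge $e$ of $G$ between $A_0$ and
$A_i$, put $c_e=g(u_i)/u_i\ge1/U$, and note that $c_{e_j}=1$. With
$e_j=\{z_0,z_1\}$, we have
\[
W\cE_g(\psi)=\sum_{e\ne e_j}c_e(\nabla_e\varphi)^2
+\{\varphi(z_0)\mp\varphi(z_1)\}^2,
\]
with the minus sign in the even case and the plus sign in the odd case.

Let $\bar\varphi$ be the unweighted mean of $\varphi$ on $A$, and let
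$S=\sum_{z}(\varphi(z)-\bar\varphi)^2$. Let $d$ be the size of the smaller side
of $G$. For $d\ge2$, the smallest positive eigenvalue of the graph Laplacian of
$G$ is $d$. Since $(\nabla_{e_j}\varphi)^2\le2S$,
\[
\sum_{e\ne e_j}c_e(\nabla_e\varphi)^2\ge(d-2)S/U .
\]
Take $N$ so large that $(d-2)/U\ge4/\varepsilon$ and $W\ge4$.

In the even case, $q\le1$ gives $W\Var_\pi(\psi)\le S$. The quotient is then at
least $4/\varepsilon\ge4/W$.

In the odd case, we use the elementary bounds
\[
(1-\varepsilon)b^2-b'^2/\varepsilon\le(b+b')^2
\le(1+\varepsilon)b^2+2b'^2/\varepsilon .
\]
As $(\varphi(z_0)+\varphi(z_1)-2\bar\varphi)^2\le2S$, they give
\begin{align*}
W\cE_g(\psi)&\ge\frac{4S}{\varepsilon}+4(1-\varepsilon)\bar\varphi^2
-\frac{2S}{\varepsilon}=4(1-\varepsilon)\bar\varphi^2+\frac{2S}{\varepsilon},\\
W\Var_\pi(\psi)&=\sum_zq(z)\varphi(z)^2
\le(1+\varepsilon)W\bar\varphi^2+\frac{2S}{\varepsilon}.
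\end{align*}
The quotient is therefore at least the smaller of $1$ and
$4(1-\varepsilon)/\{(1+\varepsilon)W\}$. Since $W\ge4$, this
proves~\eqref{eq:cover.low}.
\end{proof}

The projection $(z,s)\mapsto z$ maps every neighborhood bijectively onto a
neighborhood in $G$, and $\pi(z,s)$ depends only on $z$. The projected IIT chain
thus has the same law for every $j$, even if $h$ is adapted using past
posterior values. This justifies Remark~\ref{rmk:pilot}.

\section{Proofs}\label{supp:proofs}

\subsection{Proof of Lemma~\ref{lm:var}}
\begin{proof}
The chain $K_h$ is reversible with respect to $\pi_h=\pi Z_h/\bbE_\pi[Z_h]$. Let
$\omega=\pi/\pi_h$, so that $Q_h=\omega^{-1}(K_h-I)$. Let $\bbE_\pi[f]=0$. By the
Markov chain central limit theorem and Slutsky's theorem, the IIT estimator has
asymptotic variance
\begin{equation}\label{eq:sigma}
2\langle\omega f,(I-K_h)^{-1}\omega f\rangle_{\pi_h}
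-\langle\omega f,\omega f\rangle_{\pi_h}=v_h(f)-\bbE_\pi[\omega f^2];
\end{equation}
see also the proof of Lemma 2 in \citet{zhou2022}. The upper bound follows.

The indicator of a state $x$ has Dirichlet form $\pi(x)/\omega(x)$ under $Q_h$,
and variance $\pi(x)(1-\pi(x))$. Hence $\omega(x)\gap(Q_h)\le1/(1-\pmax)$ for all
$x$. In~\eqref{eq:sigma}, take $f$ to be a unit eigenfunction of $-Q_h$ with
eigenvalue $\gap(Q_h)$. This gives $V_h\gap(Q_h)\ge2-1/(1-\pmax)$, which is the
lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:fixed}}
\begin{proof}
Let $g,h\in\cH$ and $y\in\cN(x)$. By~\eqref{eq:Q} and~\eqref{eq:profile},
\[
\frac{Q_g(x,y)}{Q_h(x,y)}
=\frac{g(u_{xy})}{h(u_{xy})}\cdot\frac{\int h\,d\mu_\pi}{\int g\,d\mu_\pi}
\le\sup_{u,u'\in[1,U]}\frac{g(u)\,h(u')}{g(u')\,h(u)} .
\]
We bound the last fraction using~\eqref{eq:qc}. If $u\le u'$, then
$g(u)\le g(u')$, so the fraction is at most $h(U)/h(1)$. If $u>u'$, then
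$g(u)/g(u')\le u/u'$, so it is at most
\[
\frac{h(u')/u'}{h(u)/u}\le\frac{U\,h(1)}{h(U)} .
\]
The upper bound on the regret now follows from~\eqref{eq:var}.

For the lower bound, let $h$ be any balancing function. Apply
Lemma~\ref{lm:cover} with $J=2$, $u_1=1$ and $u_2=U$. Letting $N\to\infty$ and
then $\varepsilon\to0$, we obtain from~\eqref{eq:cover.profile} that
\[
\sup_{\cT(U)}\Reg(h)\ge\frac{u_j}{h(u_j)}\cdot
\frac{w_1h(1)+w_2h(U)}{w_1+w_2u_j},\qquad j=1,2 .
\]
For $j=1$, the right-hand side tends to $h(U)/h(1)$ as $w_1\to0$. For $j=2$, it
tends to $Uh(1)/h(U)$ as $w_2\to0$.

The product of these two limits is $U$. Their maximum is therefore at least
$\sqrt U$, with equality if and only if $h(U)=h(1)\sqrt U$. This proves the last
claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:env}}
\begin{proof}
The function $F_\xi$ is positive and non-decreasing, and $F_\xi(t)/t$ is
non-increasing. So $h_\xi$ satisfies~\eqref{eq:qc}.

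Let $h\in\cH$ and $t\ge1$. By~\eqref{eq:qc}, we have
$h(u)\ge(u\wedge t)\,h(t)/t$ for all $u\ge1$. Integrating against $\mu_\xi$ gives
\[
\xi(Z_h)\ge F_\xi(t)\,h(t)/t=h(t)/h_\xi(t),
\]
with equality for $h=g_t$. This proves the formula on $[1,\infty)$, and the
balancing property extends it to $(0,1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:env}}
\begin{proof}
By Lemma~\ref{lm:env} with $\xi=\pi$,
\begin{equation}\label{eq:max}
\Lambda\,Q_{\hs}(x,y)=L_{\hs}(x,y)=\max_{h\in\cH}Q_h(x,y)
\qquad\text{for all }x\ne y .
\end{equation}
Together with~\eqref{eq:var}, this proves (i).

In (iii), the hypothesis and~\eqref{eq:max} give
$CQ(x,y)\ge\Lambda Q_{\hs}(x,y)$. Multiply by $\pi(x)$ and sum over all pairs
$x\neq y$ to get $C\ge\Lambda$. If $C=\Lambda$, equality must hold in every term.

It remains to prove (ii). The function $F$ is piecewise linear, and
$F'(t)=\mu_\pi((t,U])$ except at finitely many points. Since $F(t)\ge tF'(t)$, we
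have $0\le\theta\le1$. Moreover, $\hs'=(1-\theta)/F$, and $\mu_\pi$ has total mass
$F(1)=1/\hs(1)$. By Fubini's theorem,
\[
\Lambda=\int\hs\,d\mu_\pi=\hs(1)F(1)+\int_1^U\hs'(t)F'(t)\,dt
=1+\int_1^U\theta(t)\{1-\theta(t)\}\frac{dt}t .
\]
The bound $\theta(1-\theta)\le1/4$ gives $\Lambda\le1+\frac14\log U$. The bound
$\theta(1-\theta)\le\theta$ gives $\Lambda\le1+\log\{F(U)/F(1)\}$. Finally,
$\mu_\pi=2\sum_em_e\delta_{u_e}$, so
\begin{equation}\label{eq:ends}
F(1)=2\sum_{\{x,y\}}\pi(x)\wedge\pi(y),\qquad
F(U)=2\sum_{\{x,y\}}\pi(x)\vee\pi(y),
\end{equation}
where both sums run over edges. Hence $F(1)+F(U)=2\sum_x\pi(x)|\cN(x)|$, which
gives $F(U)/F(1)=2/a-1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Assume $\pi(x)\ge\pi(y)$, and put $t=\pi(x)/\pi(y)$. In~\eqref{eq:Lambda}, bound
$\theta(1-\theta)$ by $1-\theta$ on $[1,t]$ and by $\theta$ on $[t,U]$. This gives
\[
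\Lambda\le1+\log\frac{t\,F(1)F(U)}{F(t)^2}.
\]
The edge $\{x,y\}$ alone contributes $2\pi(x)$ to $F(t)$. By~\eqref{eq:ends},
$F(U)\le2D$. Also $F(1)\le2D(1-\pmax)$, because the minimum on each edge is
attained at an endpoint other than a fixed global mode. The first claim follows.

For the second claim, note that $x^*$ must be the global mode, and let $y$ be
its most probable neighbor. For each $x\ne x^*$, fix a neighbor of probability
at least $2D\pi(x)$. Following these moves from any state leads to $x^*$. At
most $D^k$ states arrive in exactly $k$ moves, and each of them has probability
at most $(2D)^{-(k-1)}\pi(y)$. Summing over $k\ge1$,
\[
1-\pi(x^*)\le2D\pi(y)\le\pi(x^*),
\]
where the last step applies the hypothesis to $y$. Thus $\pi(x^*)\ge1/2$, and the
first claim for the edge $\{x^*,y\}$ gives $\Lambda\le1+\log(4D^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
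By Theorem~\ref{th:env}, the envelope has regret at most $1+\frac14\log U$.

For the lower bound, consider the $J$ targets of Section~\ref{supp:cover}. The
output $h$ of a profile rule has the same distribution on all of them. The
numbers $\lambda_j=\mu_\pi(\{u_j\})\hs(u_j)/\Lambda$ sum to one. By
Lemma~\ref{lm:cover}, every balancing function $h$ satisfies
\[
\sum_{j=1}^J\frac{\lambda_j}{\Reg_j(h)}
\le\frac{1+\varepsilon}{1-\varepsilon}\sum_{j=1}^J
\frac{\mu_\pi(\{u_j\})\,h(u_j)}{\Lambda\,\bbE_\pi[Z_h]}
=\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac1\Lambda .
\]
By Jensen's inequality,
$\sum_j\lambda_j\Reg_j(h)\ge\Lambda(1-\varepsilon)/(1+\varepsilon)$. Taking
expectations, the same lower bound holds for $\bbE[\Reg_j(h)]$ for some $j$.

For a non-zero finite measure $\mu$ on $[1,U]$, define
\[
\Lambda(\mu)=\int\frac{u}{\int(u'\wedge u)\,\mu(du')}\,\mu(du).
\]
This functional is invariant under scaling of $\mu$. It is also weakly
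continuous, because along a weakly convergent sequence the inner integrals are
uniformly Lipschitz in $u$, and so converge uniformly to a positive limit. Let
$N\to\infty$ and then $\varepsilon\to0$. By~\eqref{eq:cover.profile}, the
worst-case expected regret is at least $\Lambda(\mu)$ for every finitely
supported $\mu$. By continuity, this extends to every $\mu$. Now take
\[
\mu(du)=\tfrac12\delta_1(du)+\tfrac14u^{-3/2}\mathbf 1_{(1,U)}(u)\,du
+\tfrac12U^{-1/2}\delta_U(du).
\]
It has total mass $1$, and $\mu((t,U])=\frac12t^{-1/2}$ for $1\le t<U$. Hence
$\int(u\wedge t)\,\mu(du)=\sqrt t$ on $[1,U]$, and
\[
\Lambda(\mu)=\int\sqrt u\,\mu(du)=\tfrac12+\tfrac14\log U+\tfrac12 .
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:learn}}
\begin{proof}
For the analysis, let the rounds continue forever, and extend the path of round
$k$ to time $T_k$ even if it is interrupted. Neither change affects the output.
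Write $S_k=e^{\sqrt k}$, so that $S_k=1+\sum_{i\le k}T_i/B$, and let
$v=\inf_{h\in\cH}v_h(f)$.

\medskip\noindent\textit{Step 1: each interruption increases a potential.}
Let $\rho$ be the measure $\delta_1+\delta_U+t^{-1}dt$ on $[1,U]$. It has total
mass $2+\log U\le\ell$. For every $u\in[1,U]$,
\begin{equation}\label{eq:rho}
\int\Big(\frac tu\wedge\frac ut\Big)\rho(dt)
=\frac1u+\frac uU+\Big(1-\frac1u\Big)+\Big(1-\frac uU\Big)=2 .
\end{equation}
Define $\Phi(\xi)=\int\log F_\xi\,d\rho$. Suppose that round $k$ is interrupted,
and write $\xi=\xi_{k-1}$ and $\eta=\xi_k-\xi_{k-1}$. By the definition of
$\tau_k$,
\[
\int h_\xi\,d\mu_\eta=\eta(Z_{h_\xi})=1 .
\]
For $t,u\ge1$, we have
\[
\Big(\frac tu\wedge\frac ut\Big)h_\xi(u)\le\frac{u\wedge t}{F_\xi(t)}\le h_\xi(u).
\]
The right inequality is Lemma~\ref{lm:env} with $h=g_t$. The left one holds
because $F_\xi(t)\le F_\xi(u)$ for $t\le u$, and $F_\xi(t)\le(t/u)F_\xi(u)$ for
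$t\ge u$. Integrate against $\mu_\eta(du)$ and use~\eqref{eq:rho}. This shows that
$r=F_\eta/F_\xi$ satisfies $0\le r\le1$ and $\int r\,d\rho\ge2$. Since
$F_{\xi+\eta}=F_\xi+F_\eta$, and $\log(1+r)\ge r\log2$ for $r\in[0,1]$,
\begin{equation}\label{eq:incr}
\Phi(\xi_k)-\Phi(\xi_{k-1})=\int\log(1+r)\,d\rho\ge2\log2 .
\end{equation}

\medskip\noindent\textit{Step 2: the number of rounds and jumps.}
For $t\in[1,U]$ and every state $x$, we have $t/U\le Z_{g_t}(x)\le Dt$. Since
$\xi_0$ has mass $1$ and $\xi_k$ has mass at most $S_k$, it follows that
$F_{\xi_k}/F_{\xi_0}\le S_kDU$ on $[1,U]$. Therefore
\[
\Phi(\xi_k)-\Phi(\xi_0)\le\ell(\sqrt k+\ell).
\]
If the algorithm has not stopped by the end of round $k$, at least $k/2$ rounds
were interrupted. Completed rounds leave $\Phi$ unchanged, so~\eqref{eq:incr}
gives $k\log2\le\ell\sqrt k+\ell^2$. Solving this quadratic inequality in
$\sqrt k$ yields $k\le4.51\,\ell^2$. As $\ell\ge2$, the total number $M$ of
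rounds satisfies
\[
M\le4.51\,\ell^2+1\le5\ell^2 .
\]
In each round, the number of jumps up to time $s$ has compensator
$\int_0^sZ_{h_k}(X_r)\,dr$, which is at most $B$ at time $\tau_k$. By optional
stopping, each round makes at most $B$ jumps on average. The expected total is
at most $5\ell^2B$.

\medskip\noindent\textit{Step 3: the error of one round.}
Conditionally on the earlier rounds, round $k$ simulates a fixed
$\pi$-reversible chain started from $\pi_0\le\beta\pi$. The law of its path is
thus at most $\beta$ times the law of the stationary path. We use this fact
twice.

First, $\xi_k-\xi_{k-1}\le B^{-1}\int_0^{T_k}\delta_{X_s}\,ds$, and the
expectation of the right-hand side is at most $\beta(T_k/B)\pi$. Also
$\bbE[\xi_0]=\pi_0\le\beta\pi$. Because $F_\xi$ is linear and monotone in $\xi$,
\begin{equation}\label{eq:EF}
\bbE[F_{\xi_k}(t)]\le\beta S_kF(t)\qquad\text{for all }t\ge1,\ k\ge0 .
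\end{equation}

Second, let $Y_k=T_k^{-1}\int_0^{T_k}f(X_s)\,ds$. A stationary reversible chain
in continuous time has non-negative autocovariances, so
\begin{equation}\label{eq:cond}
\bbE[Y_k^2\mid\xi_{k-1}]
\le\frac{2\beta}{T_k}\int_0^\infty\langle f,e^{sL_{h_k}}f\rangle_\pi\,ds
=\frac{2\beta}{T_k}\langle f,(-L_{h_k})^{-1}f\rangle_\pi .
\end{equation}

We now bound the last inner product by a linear function of $F_{\xi_{k-1}}$. Let
$\varphi$ solve $-L_{\hs}\varphi=f$, and put
$b_e=m_e\hs(u_e)(\nabla_e\varphi)^2$. These numbers are deterministic.
By~\eqref{eq:max} and~\eqref{eq:var},
\[
\sum_eb_e=\langle f,(-L_{\hs})^{-1}f\rangle_\pi\le v/2 .
\]
For any $\psi$, the Cauchy--Schwarz inequality gives
\[
\langle f,\psi\rangle_\pi^2
=\Big(\sum_em_e\hs(u_e)\,\nabla_e\varphi\,\nabla_e\psi\Big)^2
\le\cE_{h_k}(\psi)\sum_eb_e\frac{\hs(u_e)}{h_k(u_e)} .
\]
Since $\hs/h_k=F_{\xi_{k-1}}/F$ on $[1,\infty)$, it follows from~\eqref{eq:var}
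and~\eqref{eq:EF} that
\[
\bbE\big[\langle f,(-L_{h_k})^{-1}f\rangle_\pi\big]
\le\sum_eb_e\frac{\bbE[F_{\xi_{k-1}}(u_e)]}{F(u_e)}\le\frac{\beta S_{k-1}v}{2}.
\]
Finally,
\[
\frac{T_k}{BS_{k-1}}=e^{\sqrt k-\sqrt{k-1}}-1\ge\frac1{2\sqrt k}.
\]
Substituting both bounds into~\eqref{eq:cond}, we obtain
\begin{equation}\label{eq:round}
\bbE[Y_k^2]\le2\sqrt k\,\beta^2v/B .
\end{equation}

\medskip\noindent\textit{Step 4: the error of the output.}
When the algorithm stops, exactly $(M+1)/2$ of its $M$ rounds are completed. By
Jensen's inequality and Step 2, on every sample path,
\[
\hat f^{\,2}\le\frac{2}{M+1}\sum_{k=1}^MY_k^2
\le\sum_{k\le5\ell^2}\frac{2Y_k^2}{k}.
\]
The right-hand side no longer depends on which rounds were completed. Taking
expectations and using~\eqref{eq:round},
\[
\bbE[\hat f^{\,2}]\le\frac{4\beta^2v}{B}\sum_{k\le5\ell^2}k^{-1/2}
\le\frac{8\sqrt5\,\ell\,\beta^2v}{B}\le\frac{18\,\ell\,\beta^2v}{B}.
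\]
Substituting $B=n/(5\ell^2)$ gives the stated bound.
\end{proof}

\end{document}
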